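\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\def\s{\star}
\def\A{{\bf A}}\def\M{{\bf M}}\def\N{{\bf N}}\def\R{{\bf R}}\def\X{{\bf X}}
\def\e{{\bf e}}\def\g{{\bf g}}\def\h{{\bf h}}\def\u{{\bf u}}\def\v{{\bf v}}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}

\begin{document}

\title{A Short Proof of the Performance Guarantee for\\
Haplotyping by Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reconstructing the haplotypes of a diploid organism from sequencing reads can be
modeled as completing a rank-one sign matrix from a few entries, some of which are
flipped. Barik and Vikalo stated a bound on the error of binary-constrained
alternating minimization for this task. In this paper, we give a short proof of
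their theorem. Every update minimizes a random quadratic form, and one application
of the matrix Bernstein inequality shows that this form is close to its mean.
Comparing the update with the true factor then shows that the error is halved. The
proof needs no linearization, no incoherence induction, no singular vector
perturbation theorem and no coordinatewise analysis of the updates. It also removes
the noise term from the bound, and it applies whether or not samples are reused.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} two copies of a chromosome in a diploid organism disagree at a
sparse set of sites, known as single nucleotide polymorphisms (SNPs). The variants
carried by one copy form a {\it haplotype}. A sequencing read reports a few of these
variants, possibly with errors, but it does not reveal which copy it came from.
Single individual haplotyping (SIH) is the task of recovering the haplotypes from
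such reads.

The number of reads required for SIH was studied in \cite{si}, and a matrix
factorization method was proposed in \cite{cai}. Barik and Vikalo \cite{bv}
introduced a binary-constrained alternating minimization algorithm and bounded its
reconstruction error. Their argument replaces the binary update by a logistic one
and truncates its Taylor series. It then bounds a sampling error and a noise error
separately, and proves by induction that the iterates remain incoherent. It draws on
the matrix completion results of \cite{jain,gunasekar,keshavan} and assumes fresh
samples at every step.

The closest other work concerns projected power iterations in related models. These
include joint alignment \cite{chen}, stochastic block models \cite{ndaoud,wang},
general discrete structures \cite{gao} and permutation synchronization
\cite{huroyan}. In those models, geometric convergence without resampling is already
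known. The usual proof shows that individual coordinates are decided with a margin
at the ground truth, and then uses a spectral norm bound to count the coordinates at
which the margin can be overcome.

In this paper we prove the main theorem of \cite{bv} using only one property of an
update: it fits the data at least as well as the true factor does. This comparison
is the familiar ``basic inequality'' of least-squares estimation. We apply it to the
quadratic form of a rescaled signed graph Laplacian. Such Laplacians were used in
\cite{abbe} to certify a semidefinite relaxation, and matrix concentration was
applied to random Laplacians in \cite{oliveira}. Our contribution is to observe that
one estimate for this form controls the whole algorithm, including its
initialization. The only result that the proof imports is the matrix Bernstein
inequality \cite{tropp}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a
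matrix, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest
modulus of an entry, and $\|\cdot\|_0$ for the number of nonzero entries. Standard
basis vectors are denoted by $\e_i$, and $\log$ is the natural logarithm. For a set
$S$ of positions, $P_S$ keeps the entries of a matrix that lie in $S$ and sets the
others to zero.

\section{Formulation of the Haplotyping Problem}

\subsection{System model}
We use the model of \cite{bv}. There are $m$ SNPs and $n\ge\max\{m,2\}$ reads. The
haplotype $\hat\u^\s\in\{1,-1\}^m$ and the read memberships
$\hat\v^\s\in\{1,-1\}^n$ define
\[
\M=\hat\u^\s(\hat\v^\s)^\top=\sigma^\s\u^\s(\v^\s)^\top,\qquad
\u^\s=\frac{\hat\u^\s}{\sqrt m},\quad \v^\s=\frac{\hat\v^\s}{\sqrt n},\quad
\sigma^\s=\|\M\|_F=\sqrt{mn}.
\]
Negating both factors leaves $\M$ unchanged, so their common sign is ours to choose.

\subsection{Noise and sampling model}
Let $\R=\M+\N$ be obtained by flipping the entries of $\M$ independently with
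probability $p_e$. Thus $|N_{ij}|\le N_{\max}=2$. A {\it $\rho$-sample} is a random
set, independent of $\N$, that contains each position $(i,j)$ independently with
probability $\rho$. The data are $P_\Omega(\R)$ for a $p$-sample $\Omega$.

\section{Haplotyping via Binary-Constrained Alternating Minimization}

Algorithm 2 of \cite{bv}, run for $T$ iterations, has $2T+1$ steps. Let
$\Omega_k\subseteq\Omega$ be the set of entries used in step $k$.

\medskip
\noindent{\bf Initialization.} Find the top left singular vector $\u^{(0)}$ of
$P_{\Omega_0}(\R)$ by power iteration. Set its entries of modulus above $2/\sqrt m$
to zero, call the result $\u^C$, and put $\hat\u^{(0)}=\u^C/\|\u^C\|$.

\medskip
\noindent{\bf Updates.} For $t=1,\ldots,T$, with ties broken arbitrarily, choose
\begin{align}
\hat\v^{(t)}&\in\underset{\v\in\{1,-1\}^n}{\arg\min}
\sum_{(i,j)\in\Omega_{2t-1}}\big(R_{ij}-\hat u^{(t-1)}_iv_j\big)^2,\label{eq:v}\\
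\hat\u^{(t)}&\in\underset{\u\in\{1,-1\}^m}{\arg\min}
\sum_{(i,j)\in\Omega_{2t}}\big(R_{ij}-u_i\hat v^{(t)}_j\big)^2.\label{eq:u}
\end{align}
The estimate is $\hat\M^{(T)}=\hat\u^{(T)}(\hat\v^{(T)})^\top$. For $t\ge1$, we
write $\u^{(t)}$ and $\v^{(t)}$ for the iterates scaled to unit length.

\medskip
\noindent{\bf Remark 1:} We assume only that each $\Omega_k$ is a $\rho$-sample with
$\rho\ge p/(2T+1)$. This covers the setting analyzed in \cite{bv,jain}, where the
$\Omega_k$ are independent and have union $\Omega$. It also covers a random
partition of $\Omega$, and the choice $\Omega_k=\Omega$ that is made in practice.

\medskip
\noindent{\bf Remark 2:} The power iteration need not be exact. It is enough that
$\u^{(0)}$ is a unit vector with
$\|P_{\Omega_0}(\R)^\top\u^{(0)}\|\ge0.98\,\|P_{\Omega_0}(\R)\|$.

\section{Analysis of the Algorithm}

The following is Theorem 1 of \cite{bv}, with explicit constants and a stronger
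conclusion.

\begin{thm}\label{thm:main}
Fix $C\ge10^4$ and $C'\ge8$. Let $\alpha=n/m$, $0<\epsilon\le\|\M\|_F/2$ and
$0<\delta_2\le\frac1{21}(3.93-C'N_{\max}p_e)$, and suppose that
\begin{equation}\label{eq:p}
p>C\frac{\sqrt\alpha}{m\delta_2^2}\log n\,
\log\Big(\frac{\|\M\|_F}{\epsilon}\Big)\Big(p_e+\frac{64}{3}\delta_2\Big).
\end{equation}
Let $T=\lceil\log_2(\|\M\|_F/\epsilon)\rceil$. Then, with probability at least
$1-n^{-5}$,
\begin{equation}\label{eq:main}
\|\M-\hat\M^{(T)}\|_F\;\le\;\epsilon\;\le\;
\epsilon+16\frac{p_e\sigma^\s}{3\delta_2}\big(2+(2+3N_{\max})\delta_2\big).
\end{equation}
\end{thm}

\noindent A bound on the normalized minimum error correction (MEC) score follows. It
implies Corollary 1 of \cite{bv}.

\begin{cor}\label{cor:mec}
Whenever (\ref{eq:main}) holds,
\[
\frac1{mn}\|P_\Omega(\R-\hat\M^{(T)})\|_0\le
\frac{\epsilon+\|P_\Omega(\N)\|_F}{\sqrt{mn}}.
\]
\end{cor}

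The rightmost expression in (\ref{eq:main}) is the bound stated in \cite{bv}.
Distinct sign matrices are at distance at least $2$, so Theorem~\ref{thm:main} gives
exact recovery when $\epsilon<2$.

An upper limit on $\epsilon$ is left implicit in \cite{bv}, but one is necessary. If
$p_e=0$ and $\epsilon$ is just below $\|\M\|_F$, then (\ref{eq:p}) allows $\Omega$
to be empty with high probability, and no estimate is within $\epsilon$ of both $\M$
and $-\M$. Any fixed fraction below $1$ may replace $1/2$ if $C$ is enlarged.

We now define the quadratic form on which the proof rests. For a $\rho$-sample $S$
and $p_e\le1/4$, put
\[
\beta_{ij}=\frac{[P_S(\R)]_{ij}M_{ij}}{\rho(1-2p_e)},\qquad
\A=\frac{P_S(\R)}{\rho(1-2p_e)\sigma^\s}.
\]
The $\beta_{ij}$ are independent with mean $1$, and $A_{ij}=\beta_{ij}u_i^\s v_j^\s$.
For $\x\in\mathbb R^m$ and $\y\in\mathbb R^n$, let
\begin{equation}\label{eq:Q}
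Q(\x,\y)=\sum_{i,j}\beta_{ij}\big(x_iv_j^\s-u_i^\s y_j\big)^2
=\sum_{i,j}\beta_{ij}\Big(\frac{x_i^2}{n}+\frac{y_j^2}{m}\Big)-2\,\x^\top\A\y .
\end{equation}
Setting every $\beta_{ij}$ to $1$ gives the mean of this form,
\[
\bar Q(\x,\y)=\|\x\|^2+\|\y\|^2-2\langle\x,\u^\s\rangle\langle\y,\v^\s\rangle .
\]

\begin{defn}
The sample $S$ is {\it good} if, for all $\x$ and $\y$,
\begin{equation}\label{eq:good}
|Q(\x,\y)-\bar Q(\x,\y)|\le\tfrac1{20}\big(\|\x\|^2+\|\y\|^2\big).
\end{equation}
\end{defn}

\begin{lem}\label{lem:good}
If $p_e\le1/4$ and $m\rho\ge10^5\log n$, then a $\rho$-sample is good with
probability at least $1-4n^{-6}$.
\end{lem}

This lemma is proved in Appendix~\ref{app}. The next two lemmas are deterministic
consequences of (\ref{eq:good}).

\subsection{Analysis of the Initialization}

\begin{lem}\label{lem:init}
If $\Omega_0$ is good, then $\|\u^C-\u^\s\|\le1/2$ for a suitable choice of the
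common sign of $\u^\s$ and $\v^\s$.
\end{lem}

\begin{proof}
By (\ref{eq:Q}), $4\,\x^\top\A\y=Q(\x,-\y)-Q(\x,\y)$. For unit vectors,
(\ref{eq:good}) therefore gives
\[
\big|\x^\top\A\y-\langle\x,\u^\s\rangle\langle\y,\v^\s\rangle\big|\le0.05 .
\]
Taking $(\x,\y)=(\u^\s,\v^\s)$ shows that $\|\A\|\ge0.95$. Taking $\x=\u^{(0)}$ and
$\y$ in the direction of $\A^\top\u^{(0)}$ then shows that
$|\langle\u^{(0)},\u^\s\rangle|\ge0.98\cdot0.95-0.05>7/8$. Choose the sign that
makes this inner product positive, so that $\|\u^{(0)}-\u^\s\|^2\le2-7/4=1/4$.
Clipping cannot increase the distance, because a clipped entry satisfies
$|u_i^{(0)}-u_i^\s|\ge1/\sqrt m=|0-u_i^\s|$.
\end{proof}

\subsection{Analysis of the Updates}

\begin{lem}\label{lem:step}
Suppose that the update (\ref{eq:v}) is applied, on a good sample, to a positive
multiple of a vector $\x$ with $\|\x-\u^\s\|\le1/2$. Then its output $\y$, scaled to
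unit length, satisfies
\[
\|\y-\v^\s\|\le\tfrac12\|\x-\u^\s\|.
\]
The same holds for (\ref{eq:u}), with the roles of the two factors exchanged.
\end{lem}

\begin{proof}
Expanding the square in (\ref{eq:v}) shows that $\y$ maximizes $\x^\top\A\y$ over
$\{\pm1/\sqrt n\}^n$. By (\ref{eq:Q}), it minimizes $Q(\x,\cdot)$ over this set, and
so $Q(\x,\y)\le Q(\x,\v^\s)$.

Put $\g=\x-\u^\s$ and $\h=\y-\v^\s$. Subtracting $(\u^\s,\v^\s)$ from the argument
of $Q$ changes none of the terms $x_iv_j^\s-u_i^\s y_j$. Hence
$Q(\g,\h)\le Q(\g,{\bf 0})$. Since $\y$ and $\v^\s$ are unit vectors,
$2\langle\h,\v^\s\rangle=-\|\h\|^2$. Together with $\|\g\|\le1/2$, this gives
\[
\bar Q(\g,\h)=\|\g\|^2+\big(1+\langle\g,\u^\s\rangle\big)\|\h\|^2
\ge\|\g\|^2+\tfrac12\|\h\|^2 .
\]
Applying (\ref{eq:good}) on both sides, we obtain
\[
\tfrac{19}{20}\|\g\|^2+\tfrac9{20}\|\h\|^2\;\le\;Q(\g,\h)\;\le\;Q(\g,{\bf 0})
\;\le\;\tfrac{21}{20}\|\g\|^2 .
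\]
Thus $\|\h\|^2\le\frac29\|\g\|^2\le\frac14\|\g\|^2$. The argument does not use
$m\le n$, so it applies to (\ref{eq:u}) by transposition.
\end{proof}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:init} once and
Lemma~\ref{lem:step} at each of the $2T$ updates. The constants are checked in
Appendix~\ref{app}.

\section{Discussion of the Soft Updates}\label{sec:soft}

Theorem 1 of \cite{bv} is stated for the binary updates treated above, but the
argument given there concerns a smoothed variant, Algorithm 3 of \cite{bv}. We
therefore record what holds for that variant as well. Nothing in this section is
needed for Theorem~\ref{thm:main}.

With $f(s)=(e^s-1)/(e^s+1)$, the variant replaces (\ref{eq:v}) and (\ref{eq:u}) by
the entrywise updates
\begin{equation}\label{eq:soft}
\hat\v^{(t)}=f\bigg(\frac{P_{\Omega_{2t-1}}(\R)^\top\hat\u^{(t-1)}}
{m\|\hat\u^{(t-1)}\|}\bigg),\qquad
\hat\u^{(t)}=f\bigg(\frac{P_{\Omega_{2t}}(\R)\,\hat\v^{(t)}}{n\|\hat\v^{(t)}\|}\bigg),
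\end{equation}
and it rounds its output to $\pm1$.

\begin{thm}\label{thm:soft}
Assume the conditions of Theorem~\ref{thm:main} with $C'\ge100$. As in \cite{bv},
let $\Omega_0,\ldots,\Omega_{2T}$ and $\N$ be mutually independent. Then, with
probability at least $1-n^{-5}$, the updates (\ref{eq:soft}) give
$\mathrm{sign}(\hat\M^{(T)})=\M$. In particular, the rounded estimate satisfies the
bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:mec}.
\end{thm}

The proof, given in Appendix~\ref{app}, uses the standard idea that a fresh sample
corrects a rough estimate in one step (see, e.g., \cite{huroyan}).

\medskip
\noindent{\bf Remark 3:} The rounding cannot be omitted. Since $|f(s)|\le|s|/2$, the
unrounded product has Frobenius norm at most $1/4$. Rescaling it does not help
either. Take $m=n\to\infty$, $M_{ij}=1$, $p_e=0$, $p=1/2$, $\delta_2=1/10$ and
$\epsilon=n^{-2}$. If a multiple of $\hat\M^{(T)}$ satisfied (\ref{eq:main}), we
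would have $\hat u_1^{(T)}/\hat u_2^{(T)}=1+O(n^{-2})$. By the proof of
Theorem~\ref{thm:soft}, with high probability the entries of $\hat\v^{(T)}$ have one
sign and lie within a factor $3$ of each other. Given such a vector,
$\hat u_i^{(T)}=f(s_i)$, where the $s_i$ are independent and identically distributed
weighted Bernoulli sums. By Lindeberg's theorem they are asymptotically normal, with
relative standard deviation of order $(n\rho)^{-1/2}$. Hence $|s_1/s_2-1|\ge1/n$
with probability tending to $1$. Since $1/3\le f'\le1/2$ on $[-1,1]$, this gives
$|\hat u_1^{(T)}/\hat u_2^{(T)}-1|\ge2/(3n)$, a contradiction.

\section{Conclusion}
We proved the performance guarantee of Barik and Vikalo from a single concentration
estimate for a quadratic form. The estimate places the clipped singular vector near
the haplotype and forces each binary update to halve the error. It holds for all
vectors at once, so the iterates may depend on the sample. We made no attempt to
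optimize the constants or to reach the sharp thresholds known for related models
\cite{chen,wang}.

\appendices
\section{Deferred Proofs}\label{app}

\subsection{Preliminaries}
We use Theorem 1.4 of \cite{tropp}, applied to a sum and to its negative.

\begin{lem}[Matrix Bernstein inequality]\label{lem:bern}
Let $\X_k$ be finitely many independent symmetric $d\times d$ random matrices with
$\mathbb E\X_k=0$, $\|\X_k\|\le K$ almost surely, and
$\|\sum_k\mathbb E\X_k^2\|\le\nu$. Then, for $\tau>0$,
\[
\Pr\Big(\Big\|\sum_k\X_k\Big\|\ge\tau\Big)\le
2d\exp\Big(-\frac{\tau^2/2}{\nu+K\tau/3}\Big).
\]
\end{lem}

\subsection{Concentration of the quadratic form}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\w_{ij}=(v_j^\s\e_i,\,-u_i^\s\e_j)\in\mathbb R^{m+n}$, so that
$\|\w_{ij}\|^2=1/n+1/m\le2/m$. The form $\bar Q$ has matrix
$\sum_{i,j}\w_{ij}\w_{ij}^\top$, whose norm is at most $2$ because
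$0\le\bar Q(\x,\y)\le2(\|\x\|^2+\|\y\|^2)$. The form $Q-\bar Q$ has matrix
$\sum_{i,j}\X_{ij}$, where the $\X_{ij}=(\beta_{ij}-1)\w_{ij}\w_{ij}^\top$ are
independent and centered. Since $p_e\le1/4$, we have $|\beta_{ij}-1|\le3/\rho$ and
$\mathbb E(\beta_{ij}-1)^2\le4/\rho$. Therefore
\[
\|\X_{ij}\|\le\frac6{m\rho},\qquad
\Big\|\sum_{i,j}\mathbb E\X_{ij}^2\Big\|\le\frac4\rho\cdot\frac2m\cdot2
=\frac{16}{m\rho}.
\]
By Lemma~\ref{lem:bern} with $\tau=1/20$, condition (\ref{eq:good}) fails with
probability at most $4n\exp(-m\rho/12880)\le4n^{-6}$.
\end{proof}

\subsection{Error and MEC bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition on $\delta_2$ gives $p_e<1/4$ and $\delta_2<1/5$. With
$L=\log(\|\M\|_F/\epsilon)\ge\log2$, we have $2T+1\le10L$, and (\ref{eq:p}) gives
$mp\ge100\,CL\log n$. Hence
\begin{equation}\label{eq:rho}
m\rho\ge\frac{mp}{2T+1}\ge10^5\log n .
\end{equation}
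Since $mp\le n$, this also shows that $2T+1\le n/4$. By Lemma~\ref{lem:good} and a
union bound, all the $\Omega_k$ are good with probability at least $1-n^{-5}$.

On this event, Lemmas~\ref{lem:init} and \ref{lem:step} give
$\|\v^{(T)}-\v^\s\|\le4^{-T}$ and $\|\u^{(T)}-\u^\s\|\le4^{-T}$. Since
$\hat\M^{(T)}=\sigma^\s\u^{(T)}(\v^{(T)})^\top$,
\[
\|\M-\hat\M^{(T)}\|_F\le\sigma^\s\big(\|\u^{(T)}-\u^\s\|+\|\v^{(T)}-\v^\s\|\big)
\le2^{-T}\sigma^\s\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mec}]
The matrix $\X=P_\Omega(\R-\hat\M^{(T)})=P_\Omega(\M-\hat\M^{(T)})+P_\Omega(\N)$ has
integer entries. Hence
$\|\X\|_0\le\sum_{i,j}|X_{ij}|\le\sqrt{mn}\,\|\X\|_F
\le\sqrt{mn}\,(\epsilon+\|P_\Omega(\N)\|_F)$.
\end{proof}

\subsection{Soft updates}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Here $p_e<1/50$. By Lemma~\ref{lem:bern} with $d=1$ and $\tau=1/100$, the fraction
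of flipped entries in a given row or column of $\R$ exceeds $1/32$ with probability
at most $2e^{-m/600}$. Assume that this happens in no row or column, and that
$\Omega_0$ is good.

Call a nonzero $\x\in\mathbb R^m$ {\it flat} if
$\sqrt m\,\|\x\|_\infty\le4\langle\x,\u^\s\rangle$, and define flat vectors in
$\mathbb R^n$ likewise using $\v^\s$. Lemma~\ref{lem:init} gives
$\langle\u^C,\u^\s\rangle\ge1/2$, so $\u^C$ and $\hat\u^{(0)}$ are flat.

Consider an update from a flat $\x\in\mathbb R^m$ on a fresh sample $S$, and
condition on $\R$ and the earlier samples. The weights
$a_i=mx_iu_i^\s/\langle\x,\u^\s\rangle$ have average $1$ and modulus at most $4$.
Since $f$ is odd, the update is
\[
\hat v_j=\hat v_j^\s f(cz_j),\qquad
z_j=\frac1{m\rho}\sum_{i:(i,j)\in S}R_{ij}M_{ij}a_i,
\]
where $c>0$ does not depend on $j$. The conditional mean of $z_j$ is within
$2\cdot4/32=1/4$ of $1$. By Lemma~\ref{lem:bern} with $d=1$, $K=4/(m\rho)$ and
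$\nu=16/(m\rho)$, the variable $z_j$ is within $1/4$ of this mean except with
probability $2e^{-m\rho/600}$.

Suppose then that $z_j\in[1/2,3/2]$ for all $j$. On $[0,\infty)$ the function $f$ is
increasing and concave with $f(0)=0$, so $f(3c/2)\le3f(c/2)$. The new iterate thus
has the signs of $\hat\v^\s$, and the moduli of its entries lie within a factor $3$
of each other. In particular, it is flat. The same argument applies to the other
factor, with $n\ge m$ in place of $m$. By induction, every update produces the
correct signs.

Apart from the failure of $\Omega_0$, we have excluded at most $2n+2Tn\le n^2$
events. By (\ref{eq:rho}), the total failure probability is at most
$4n^{-6}+2n^2e^{-m\rho/600}\le n^{-5}$.
\end{proof}

\end{document}
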